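# Minimax sequential detection of edge changes in high-dimensional Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graphical model can gain, lose or reweight edges while the conditional variances of its nodes stay fixed. We determine how quickly such changes can be detected, measuring their size by the symmetrized Kullback–Leibler divergence $D$. With $p$ nodes and $w\le p$ post-change observations, the nodewise test of Keshavarz, Michailidis and Atchadé needs $D\gtrsim p^{3/4}/\sqrt w$, and the minimax rate for unrestricted changes is $p/w$. We show that the minimax rate for edge changes in a well-conditioned network is $\sqrt{p/w}$.

More generally, for changes in which no conditional variance falls by more than a given factor, we find the minimax rate for every pre-change precision matrix and every $w$. It is the value of a semidefinite program, whose solution gives an optimal test and whose dual gives a least favourable prior. For the free field on a $k$-dimensional torus, the rate for edge changes is $(p/w)^{(k+4)/(2k+4)}$. Under a regularity condition we also obtain the exact asymptotic minimax power.

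## 1 Introduction

A Gaussian graphical model (GGM) describes $p$ centered variables through their precision matrix $\Omega$. The off-diagonal entries of $\Omega$ are the edge weights of a network, and $1/\Omega_{ss}$ is the variance of node $s$ given the other nodes. Many changes in a monitored network affect only the edge weights.

(a) Edges are inserted, deleted or reweighted, and the other entries of $\Omega$ stay fixed.

(b) The matrix $\Omega$ is a graph Laplacian plus a multiple of the identity, and the graph is rewired without altering its degrees.

(c) A conditional autoregression $\Omega=\sigma^{-2}(I-\beta A)$ changes its coupling $\beta$ or its adjacency matrix $A$.

We call a change that preserves the diagonal of $\Omega$ an *edge change*.

Sequential detection in high-dimensional GGMs was initiated by Keshavarz, Michailidis and Atchadé [KMA18]. They average the squared standardized residual of each node over a window of length $w$, apply the barrier $f(x)=x-1-\log x$, and sum over nodes. They list the optimal choice of $f$ and minimax lower bounds as open problems. Keshavarz and Michailidis [KM20] proposed a maximum-type test for changes in a few edges, and Bao et al. [BCLQ26] proposed a spectral procedure for online covariance changes.

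Lower bounds are available for related problems. Gangrade et al. [GNS17] treat two-sample detection of structural changes in sparse models, and Moen [Moe24] treats covariance changes in operator norm. The benchmark for the present problem is due to Cai and Ma [CM13]. Their test detects a squared Frobenius distance of order $p/w$, and they prove this optimal when $p/w$ is bounded. See [HPT26] for recent work on the local optimality of such tests. The lower bound of [CM13] uses correlation matrices, so fixing the *marginal* variances does not help in that regime.

Fixing the *conditional* variances does help. The closest precedent is due to Ingster, Tsybakov and Verzelen [ITV10], who showed that knowledge of the noise variance improves the detection rate in a single linear regression. A GGM consists of $p$ coupled regressions, and the improvement turns out to depend on the pre-change network. We determine this dependence for each network separately, in the spirit of instance-optimal testing [VV17]. Our results are as follows.

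(a) For every $\Omega$ and $w$, and every bound on how far the conditional variances may fall, the minimax rate is the value of the convex program (2.3) (Theorems 3.1 and 3.2). No sparsity or eigenvalue condition is placed on $\Omega$. Under a mild condition, the same program gives the rate for edge changes.

(b) In the matrix class of [KMA18], the rate for edge changes is $\sqrt{p/w}\wedge p/w$. It cannot be improved even when at most one edge changes at each node (Theorem 3.3).

(c) Under a regularity condition, a linear nodewise statistic attains the exact asymptotic minimax power (Theorem 3.4).

(d) The barrier test can need a window longer than the optimal one by a factor of order $\sqrt p$ (Proposition 3.1).

For edge changes of size $1\le D\le\sqrt p$ in well-conditioned networks, the worst-case orders compare as follows.

| Procedure | Detectable $D$ | Window needed |
|---|---|---|
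| Barrier test [KMA18] | $p^{3/4}/\sqrt w$ | $p^{3/2}/D^2$ |
| Frobenius test [CM13] | $p/w$ | $p/D$ |
| This paper (minimax) | $\sqrt{p/w}$ | $p/D^2$ |

**Outline of the strategy.** After an edge change, the old regression coefficients are suboptimal at the affected nodes, while the best attainable residual variances are unchanged. The expected squared residuals can therefore only increase. A weighted sum accumulates these increases, whereas the barrier squares each small increase before summing. A linear statistic sees some directions poorly, and we cover these with a quadratic statistic. For the lower bound, we hide a random autoregression in the directions selected by the dual program. We then correct its diagonal at a negligible statistical cost.

Section 2 formulates the problem and the tests. Sections 3 and 4 treat known and unknown pre-change matrices, and Section 5 lists open questions. Section 6 contains the proofs, which use the auxiliary results of Appendices A and B.

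**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\circ$ for the entrywise product. The positive part of a symmetric matrix is $A_+$. The standard normal distribution function is $\Phi$, and $z_{\pi}=\Phi^{-1}(1-\pi)$. False alarm and miss probabilities are $\mathbf P_{\rm FA}$ and $\mathbf P_{\rm MD}$. In the *asymptotic regime*, $p\to\infty$, the constants $\kappa$ and $\pi_0$ below are fixed, and $w,\Omega,h,D$ may depend on $p$ arbitrarily.

## 2 Problem formulation and detection algorithm

### 2.1 Background and setup

The observations are independent centered Gaussian vectors in $\mathbb R^p$. Their precision matrix is $\Omega$ up to time $t$, and $X_{t+1},\dots,X_{t+w}$ have precision matrix $\Omega'$. As in [KMA18], we test $\Omega'=\Omega$ at time $t+w$, subject to $\mathbf P_{\rm FA}\le\pi_0$. The size of a change is

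$$J(\Omega')=\tfrac12\operatorname{tr}\big(\Omega\Omega'^{-1}+\Omega'\Omega^{-1}-2I\big),$$

the sum of the two Kullback–Leibler divergences for one observation.

**Definition 2.1.** Fix $\kappa>1$. For $D>0$ and $h\ge0$, let $\mathcal A_h(D)$ be the set of $\Omega'$ such that

$$J(\Omega')\ge D,\qquad \kappa^{-1}\Omega\preceq\Omega'\preceq\kappa\Omega,\qquad \Omega'_{ss}\le(1+h)\Omega_{ss}\quad\text{for all }s.$$

Let $\mathcal E(D)\subset\mathcal A_0(D)$ be the subset of edge changes, for which $\Omega'_{ss}=\Omega_{ss}$ for all $s$. The minimax power over a class $\mathcal A$ is

$$\operatorname{Pow}(\mathcal A)=\sup_{\Xi:\ \mathbf P_{\rm FA}(\Xi)\le\pi_0}\ \inf_{\Omega'\in\mathcal A}\mathbb P_{\Omega'}(\Xi=1).$$

In [KMA18], both matrices lie in the class $\mathcal C(\alpha,M)$ defined by $\lambda_{\min}\ge\alpha$ and absolute column sums at most $M$. The middle condition then holds with $\kappa=M/\alpha$.

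When $\Omega$ is known, the observations up to time $t$ act only as randomization. Upper bounds on $\operatorname{Pow}$ therefore apply to every sequential rule whose probability of a false alarm in the window, given no earlier alarm, is at most $\pi_0$.

For known $\Omega$ we rescale the coordinates so that $\Omega=R$ has unit diagonal. This affects neither $J$ nor the classes. Define the unit vectors $u_s=R^{1/2}e_s$, and write

$$A[s]=u_s^\top Au_s$$

for a symmetric matrix $A$. The whitened observations $Z_r=R^{1/2}X_{t+r}$ have covariance $S=R^{1/2}\Omega'^{-1}R^{1/2}$ and precision $P=S^{-1}$. Thus $\Omega'_{ss}=P[s]$. The nodewise statistics of [KMA18] are

$$Y_s=\frac1w\sum_{r=1}^w\langle u_s,Z_r\rangle^2=\frac1w\sum_{r=1}^w(RX_{t+r})_s^2 .$$

Put $B=S-I$ and $G=S+P-2I=B^2S^{-1}\succeq0$. Then

$$\mathbb EY_s-1=G[s]-(\Omega'_{ss}-1),\qquad \operatorname{tr}G=2J(\Omega'). \tag{2.1}$$

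The first identity is a nodewise Gaussian form of the score matching identity [Hyv05]. On $\mathcal A_h(D)$ we also have

$$\kappa^{-1}B^2\preceq G\preceq\kappa B^2. \tag{2.2}$$

### 2.2 Detection algorithm for a known pre-change precision matrix

For $a\in\mathbb R^p$, let $K_a=\sum_sa_su_su_s^\top=R^{1/2}\operatorname{diag}(a)R^{1/2}$. Define

$$\rho=\rho(R,w,h)=\min_{a\ge0}\left\{\frac{\|K_a\|_F}{\sqrt w}+h\operatorname{tr}K_a+\frac{\operatorname{tr}(I-K_a)_+}{w}\right\}. \tag{2.3}$$

This is a semidefinite program. Its minimum is attained, because $\|K_a\|_F\ge\|a\|$ for $a\ge0$.

Take a minimizer $a$, and put $K=K_a$ and $W=(I-K)_+$. These are computed once, before monitoring starts. At each time, compute

$$L=\sum_{s=1}^pa_s(Y_s-1),\qquad U=\binom w2^{-1}\sum_{r<r'}\operatorname{tr}\Big[W(Z_rZ_r^\top-I)W(Z_{r'}Z_{r'}^\top-I)\Big],$$

with $U=0$ if $w=1$. The decision rule is

$$\Xi_t=\mathbb 1\big(L+U\ge4\rho/\sqrt{\pi_0}\big). \tag{2.4}$$

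For $W=I$, $U$ is the statistic of [CM13], which goes back to [CZZ10].

### 2.3 Detection algorithm: unknown pre-change precision matrix

Suppose the eigenvalues of $\Omega$ and $\Omega'$ lie in a known interval $[\alpha,M]$. Let $\hat\Omega$ be a symmetric estimate based on the data up to time $t-w$. Clip its eigenvalues to $[\alpha,M]$, which does not increase its Frobenius error. With $\hat b_s=\hat\Omega e_s/\hat\Omega_{ss}$, we monitor

$$\hat L=\frac1w\sum_{r=1}^w\sum_{s=1}^p\Big(\langle\hat b_s,X_{t+r}\rangle^2-\langle\hat b_s,X_{t+1-r}\rangle^2\Big). \tag{2.5}$$

## 3 Asymptotic analysis for a fully known $\Omega$

### 3.1 The minimax detection rate

The first result holds for all $p$, $w$, $\Omega$ and $h$.

**Theorem 3.1.** *Let $\pi_0,\pi_1\in(0,1)$. The test (2.4) has $\mathbf P_{\rm FA}\le\pi_0$. It has $\mathbf P_{\rm MD}\le\pi_1$ throughout $\mathcal A_h(D)$ whenever*

$$D\ge128\,\kappa^4\big(\pi_0^{-1/2}+\pi_1^{-1}\big)\,\rho(R,w,h).$$

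The matching lower bound over $\mathcal A_h(D)$ also needs no assumption on $\Omega$. To obtain it over the smaller class $\mathcal E(D)$, we use a condition on $\Gamma=R\circ R$. This matrix is $w/2$ times the null covariance matrix of $(Y_1,\dots,Y_p)$.

**Assumption 3.1.** The eigenvalues of $\Gamma$ are bounded away from zero and infinity.

By Schur's product theorem, these eigenvalues lie between the extreme eigenvalues of $R$. Hence the assumption holds on $\mathcal C(\alpha,M)$. It also holds if $\max_s\sum_{j\ne s}R_{sj}^2$ is bounded by a constant less than one, however close $R$ is to singular.

**Theorem 3.2.** *Suppose that $D/\rho(R,w,h)\to0$ in the asymptotic regime.*

*(a) For every sequence of pre-change matrices, $\operatorname{Pow}(\mathcal A_h(D))\to\pi_0$.*

*(b) If $h=0$ and Assumption 3.1 holds, then $\operatorname{Pow}(\mathcal E(D))\to\pi_0$.*

Thus $\rho$ is the minimax rate. We evaluate it in three settings.

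**(a) Well-conditioned networks.** For every $R$,

$$\Big(\sqrt{\frac pw}+ph\Big)\wedge\frac pw\ \le\ \rho\ \le\ \frac{\|R\|_F/\sqrt w+ph}{\lambda_{\min}(R)}\wedge\frac pw . \tag{3.1}$$

For the upper bound, take $a_s=1/\lambda_{\min}(R)$ or $a=0$. For the lower bound, use $\|K_a\|_F\ge\operatorname{tr}K_a/\sqrt p$. Each eigenvalue $x\ge0$ of $K_a$ then contributes at least $x\{(pw)^{-1/2}+h\}+(1-x)_+/w$, which is at least $\{(pw)^{-1/2}+h\}\wedge w^{-1}$.

On $\mathcal C(\alpha,M)$ the two sides of (3.1) have the same order. For $w\le p$, the rate is $\sqrt{p/w}$ as long as $h\lesssim(pw)^{-1/2}$. It reaches the unrestricted rate $p/w$ at $h\asymp1/w$.

**(b) Lattice fields.** Let $A$ be the adjacency matrix of the torus $(\mathbb Z/\ell\mathbb Z)^k$, where $k$ is fixed, $\ell\ge3$ and $p=\ell^k$. Let

$$R=I-\frac{\beta}{2k}A,\qquad0\le\beta<1. \tag{3.2}$$

The eigenvalues of $\Gamma$ lie in $[1/2,3/2]$ for all $\beta$. The limit $\beta\to1$ is the Gaussian free field.

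**Corollary 3.1.** *For (3.2) and $w\le p$, the minimax rate for edge changes is, uniformly in $\beta$,*

$$\rho(R,w,0)\asymp\sqrt{\frac pw}\ \min\left\{\frac1{1-\beta},\ \Big(\frac pw\Big)^{1/(k+2)}\right\}.$$

Near $\beta=1$ the rate is $(p/w)^{(k+4)/(2k+4)}$. The exponents for $k=1,2,3$ are $5/6$, $3/4$ and $7/10$.

**(c) Inhomogeneous networks.** If $R$ has two diagonal blocks with rates $\rho_1$ and $\rho_2$, then (2.3) gives $\rho_1\vee\rho_2\le\rho\le\rho_1+\rho_2$. Take $w=1$ and $h=0$. Let one block be a two-dimensional torus with about $p^{2/3}$ nodes and $\beta=1-1/p$, and let the other nodes be isolated. Then $\rho\asymp\sqrt p$. Restricting (2.3) to equal weights gives order $p^{7/12}$, by the calculation in the proof of Corollary 3.1. So the weights in (2.3) affect the exponent.

The prior behind Theorem 3.2 consists of dense changes. In the class of [KMA18], very sparse changes are just as hard. Let $\mathcal E_1(D)$ consist of those $\Omega'\in\mathcal E(D)$ for which $\Omega'-\Omega$ has at most one non-zero entry in each row.

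**Theorem 3.3.** *Let $\Omega\in\mathcal C(\alpha,M)$ with $\alpha,M$ fixed. If $D=o(\sqrt{p/w}\wedge p/w)$, then*

$$\operatorname{Pow}\big(\mathcal E_1(D)\cap\mathcal C(\alpha/2,2M)\big)\to\pi_0 .$$

### 3.2 The exact minimax power

Define

$$\gamma=\min\big\{\|K_a\|_F:\ \operatorname{diag}(a)\succeq R^{-1}\big\}. \tag{3.3}$$

The constraint is equivalent to $K_a\succeq I$. It forces $a>0$ and $\gamma\ge\sqrt p$.

Let $\Pi$ be the orthogonal projection onto the span of $u_1u_1^\top,\dots,u_pu_p^\top$. For $Q\succeq0$ and the optimal $K_a$,

$$\operatorname{tr}Q\le\langle K_a,Q\rangle\le\gamma\|\Pi Q\|_F .$$

By convex duality, equality holds for some $Q\ne0$. We ask that a nearly optimal $Q$ be spread over many directions.

**Assumption 3.2.** We have $w\to\infty$, and there are matrices $Q_\circ\succeq0$ with

$$\|\Pi Q_\circ\|_F=1,\qquad\operatorname{tr}Q_\circ=(1-o(1))\gamma,\qquad\sqrt w\,\|Q_\circ\|\to0.$$

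**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2 hold, and let $D=x\gamma/\sqrt{2w}$ for a fixed $x>0$. Then both $\operatorname{Pow}(\mathcal E(D))$ and $\operatorname{Pow}(\mathcal A_0(D))$ converge to*

$$\Phi(x-z_{\pi_0}).$$

*The limit is attained by rejecting when $\sum_sa_s(Y_s-1)$ exceeds its null $(1-\pi_0)$-quantile, where $a$ solves (3.3).*

**Remark 3.1.** Assumption 3.2 holds for (3.2) when $\beta$ is fixed, $w\to\infty$ and $w=o(p)$. In this case

$$\gamma\sim\frac{\|R\|_F}{1-\beta}=\frac{\sqrt{p\,(1+\beta^2/(2k))}}{1-\beta}.$$

To see this, let $E$ be the spectral projection of $R$ onto the eigenvalues at most $(1+\eta)(1-\beta)$. Its rank is at least $c(\eta)p$ for some $c(\eta)>0$. By translation invariance, $E[s]$ and $R[s]$ do not depend on $s$. Hence $\Pi E$ is a multiple of $R$, and $\|\Pi E\|_F=\langle R,E\rangle/\|R\|_F$. The matrix $Q_\circ=E/\|\Pi E\|_F$ therefore satisfies

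$$\frac{\|R\|_F}{(1+\eta)(1-\beta)}\le\operatorname{tr}Q_\circ\le\gamma\le\frac{\|R\|_F}{1-\beta},\qquad\|Q_\circ\|\lesssim\frac1{c(\eta)\sqrt p}.$$

Now let $\eta\to0$ sufficiently slowly.

### 3.3 Comparison with the barrier test

For $\Omega=I$, the test of [KMA18] rejects when

$$T_t=\frac{\sum_s\{f(Y_s)-g_1(w)\}}{g_2(w)\sqrt p}\ge z_{\pi_0},$$

where $g_1(w)$ and $g_2(w)$ are the mean and standard deviation of $f(\chi_w^2/w)$.

**Proposition 3.1.** *Let $p$ be even, $\Omega=I$ and $\Omega'=I+\theta\Theta$, where $0<\theta<1$ and $\Theta$ is the adjacency matrix of a perfect matching. If $J(\Omega')=o(p^{3/4}/\sqrt w)$, then the power of the barrier test tends to $\pi_0$.*

For example, take $J(\Omega')=\sqrt p\log p$. The test (2.4) detects this change from one observation with probability tending to one. The barrier test has trivial power for every $w=o(\sqrt p/\log^2p)$.

## 4 Asymptotic analysis: unknown $\Omega$

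The rate $\sqrt{p/w}$ does not require the conditional variances to be known.

**Proposition 4.1.** *In the setting of Section 2.3, there are constants $C,C'$, depending only on $\alpha$ and $M$, with the following property. The test $\mathbb 1\big(\hat L\ge C\sqrt{p/(w\pi_0)}\big)$ has $\mathbf P_{\rm FA}\le\pi_0$. For each $\varepsilon>0$, it has*

$$\mathbf P_{\rm MD}\le\pi_1+\mathbb P\big(\|\hat\Omega-\Omega\|_F^2>\varepsilon\big)$$

*against every edge change with $J(\Omega')\ge C'\big\{(\pi_0^{-1/2}+\pi_1^{-1/2})\sqrt{p/w}+\varepsilon\big\}$.*

**Remark 4.1.** Suppose $\Omega\in\mathcal C(\alpha,M)$ has at most $d$ non-zero entries per column. The CLIME estimator based on $N$ observations satisfies $\|\hat\Omega-\Omega\|_F^2\lesssim pd\log p/N$ with probability tending to one [CLL11, Theorem 4]. For $w\le p$, a burn-in of order $d\sqrt{pw}\log p$ therefore gives the minimax rate. This is shorter than the burn-in in Assumption 4.1 of [KMA18]. We do not claim that it is minimal.

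## 5 Future directions

The program (2.3) describes the difficulty of detection for each pre-change network. Three questions remain open.

(a) Without Assumption 3.1, we know the rate for $\mathcal A_0(D)$ but only an upper bound for $\mathcal E(D)$. Exact equality of the diagonals permits negative weights, which may help when $\Gamma$ is nearly singular.

(b) Near $\beta=1$, the lower bound in Corollary 3.1 uses dense changes. The rate for changes of bounded degree is unknown there, and so is the exact constant.

(c) Our lower bounds hold for fixed $\pi_0$. Sharp results under a constraint on the average run length would require $\pi_0\to0$.

## 6 Proofs

**Proof of Theorem 3.1.** Let $\Omega'\in\mathcal A_h(D)$, and put

$$\omega=\operatorname{tr}(WBWB),\qquad m=\kappa^{-1}\langle K,B^2\rangle+\omega .$$

The eigenvalues $k_i\ge0$ of $K$ satisfy $1\le k_i+k_j+(1-k_i)_+(1-k_j)_+$. Multiply by $B_{ij}^2$ in an eigenbasis of $K$ and sum. This gives $\|B\|_F^2\le2\langle K,B^2\rangle+\omega$. By (2.1) and (2.2),

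$$m\ge\frac{\|B\|_F^2}{2\kappa}\ge\frac D{\kappa^2},\qquad\mathbb EL\ge\langle K,G\rangle-h\operatorname{tr}K\ge\kappa^{-1}\langle K,B^2\rangle-\rho .$$

If $w\ge2$, then $\mathbb EU=\omega$. If $w=1$, then $\omega\le\|B\|^2\operatorname{tr}W\le\kappa^2\rho$. In both cases

$$\mathbb E(L+U)\ge m-2\kappa^2\rho. \tag{6.1}$$

Next, $\operatorname{var}L=2\operatorname{tr}(KSKS)/w\le2\kappa^2\|K\|_F^2/w$. For $w\ge2$, write

$$\bar B=W^{1/2}BW^{1/2},\qquad\bar S=W^{1/2}SW^{1/2},\qquad\xi_r=W^{1/2}Z_rZ_r^\top W^{1/2}-\bar S .$$

Then

$$U-\omega=\frac2w\sum_r\langle\bar B,\xi_r\rangle+\binom w2^{-1}\sum_{r<r'}\langle\xi_r,\xi_{r'}\rangle ,$$

and all summands are uncorrelated. Since $0\preceq W\preceq I$, the Gaussian moment formulas give

$$\operatorname{var}U=\frac8w\operatorname{tr}(\bar B\bar S\bar B\bar S)+\frac{4\{(\operatorname{tr}\bar S^2)^2+\operatorname{tr}\bar S^4\}}{w(w-1)}\le\frac{8\kappa^2\omega}w+\frac{16\kappa^4(\operatorname{tr}W)^2}{w^2}.$$

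By (3.1), $1/w\le\rho$. Also $\omega\le m$, so

$$\operatorname{sd}(L+U)\le4\kappa^2\rho+\kappa\sqrt{8m\rho}. \tag{6.2}$$

Under the null hypothesis, the same calculation gives mean zero and standard deviation at most $4\rho$. Chebyshev's inequality yields $\mathbf P_{\rm FA}\le\pi_0$.

Under the alternative, $m\ge128\kappa^2(\pi_0^{-1/2}+\pi_1^{-1})\rho$. By (6.1), the mean exceeds the threshold by at least $m/2$. Hence (6.2) gives

$$\mathbf P_{\rm MD}\le\frac{128\kappa^4\rho^2}{m^2}+\frac{64\kappa^2\rho}m\le\pi_1 .\qquad\blacksquare$$

**Proof of Theorem 3.2.** We first pass to the dual program.

*Claim 1. There are symmetric matrices $Q_*$ and $C_*$ such that*

$$0\preceq Q_*\preceq I/w,\qquad\operatorname{tr}Q_*=\rho,\qquad\|C_*\|_F\le w^{-1/2},\qquad Q_*[s]\le C_*[s]+h\quad\text{for all }s.$$

*Proof of Claim 1.* The objective in (2.3) is the maximum of

$$\operatorname{tr}Q+\sum_sa_s\big(C[s]+h-Q[s]\big)$$

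over the compact convex set $\{0\preceq Q\preceq I/w,\ \|C\|_F\le w^{-1/2}\}$. This expression is affine in $a$ and in $(Q,C)$, so the minimax theorem allows us to exchange the minimum and the maximum. The infimum over $a\ge0$ is $\operatorname{tr}Q$ if all the brackets are non-negative, and $-\infty$ otherwise. $\square$

Let $\epsilon=\sqrt{D/\rho}\to0$ and $Q=\epsilon Q_*$. Put

$$q=\|Q\|\le\epsilon/w,\qquad\tau=\operatorname{tr}Q=\epsilon\rho,\qquad v_s=Q[s].$$

By (3.1), $\rho\ge\sqrt{p/w}\wedge p/w$. Consequently

$$w\rho\ge\sqrt p,\qquad\frac p{w\rho}\le1\vee\rho. \tag{6.3}$$

In particular $wq\to0$ and $\tau\ge q\sqrt p$. Lemma B.1 supplies a random precision matrix $P_0=I+H_1+H_2$ whose mixture is asymptotically indistinguishable from the null hypothesis.

*Claim 2. It suffices to find a random $P$ with $\|P-P_0\|_F^2=O_{\mathbb P}(\epsilon/w)$ that satisfies the diagonal constraints with probability tending to one.*

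*Proof of Claim 2.* By (6.3), $\epsilon/w\le\tau/\sqrt p$. Lemma B.1(b) then gives $\|P-I\|=o_{\mathbb P}(1)$ and $\|P-I\|_F^2=(1+o_{\mathbb P}(1))\tau$. Thus $\Omega'=R^{1/2}PR^{1/2}$ satisfies the bounds involving $\kappa$ with probability tending to one, and

$$J(\Omega')=\tfrac12\operatorname{tr}\big[(P-I)^2P^{-1}\big]=(1+o_{\mathbb P}(1))\frac\tau2=(1+o_{\mathbb P}(1))\frac D{2\epsilon}.$$

So $\Omega'$ lies in the required class with probability tending to one. Lemmas A.1 and B.1(a) bound the minimax power by $\pi_0+o(1)$. A randomized test that ignores the data has power $\pi_0$. $\square$

*Part (a).* Apply Lemma B.2 with $\zeta=4/\sqrt\epsilon$, so that $y=\rho$. It gives a random $C_1$ with $H_1[s]\le\zeta v_s+C_1[s]$ for all $s$. By (6.3),

$$w\,\mathbb E\|C_1\|_F^2\le32\epsilon\,\frac p{w\rho}(2+\rho)e^{-\rho}\le32\epsilon\,(1\vee\rho)(2+\rho)e^{-\rho}\le64\epsilon .$$

Set

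$$P=P_0-C_1-(\zeta+2)\epsilon\,C_* .$$

Since $(\zeta+2)\epsilon=O(\sqrt\epsilon)$, we have $\|P-P_0\|_F^2=O_{\mathbb P}(\epsilon/w)$. By Lemma B.1(d), with probability tending to one $H_2[s]\le2v_s$ for all $s$. On this event, for large $p$,

$$P[s]-1\le(\zeta+2)\epsilon\,\big(Q_*[s]-C_*[s]\big)\le(\zeta+2)\epsilon h\le h .$$

Claim 2 now applies.

*Part (b).* The matrix $\Gamma$ is the Gram matrix of the matrices $u_su_s^\top$. For every symmetric $A$, it follows that

$$(\Pi A)[s]=A[s],\qquad\lambda_{\min}(\Gamma)\|\Pi A\|_F^2\le\sum_sA[s]^2\le\|\Gamma\|\,\|\Pi A\|_F^2. \tag{6.4}$$

Set $P=P_0-\Pi(P_0-I)$, so that $P[s]=1$ for all $s$. Since $h=0$, we have $0\le v_s\le\epsilon C_*[s]$, and hence $\|v\|^2\le\epsilon^2\|\Gamma\|/w$. By Lemma B.1(c),

$$\mathbb E\sum_sH_1[s]^2\le\frac{8\|v\|^2}\tau\le\frac{8\|\Gamma\|\,\|Q\|_F^2}\tau\le\frac{8\|\Gamma\|\epsilon}w .$$

By Lemma B.1(d), $\sum_sH_2[s]^2\le4\|v\|^2$ with probability tending to one. Now (6.4) gives $\|P-P_0\|_F^2=O_{\mathbb P}(\epsilon/w)$, and Claim 2 applies. $\blacksquare$

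**Proof of Corollary 3.1.** The objective in (2.3) is convex and invariant under translations of the torus. A constant vector $a_s=1/\lambda$ is therefore optimal. Let $n(\lambda)$ count the eigenvalues of $R$ below $\lambda$. Since $\|R\|_F\asymp\sqrt p$ and $\frac12n(\lambda/2)\le\operatorname{tr}(I-R/\lambda)_+\le n(\lambda)$,

$$\rho\asymp\inf_{\lambda>0}\left\{\frac1\lambda\sqrt{\frac pw}+\frac{n(\lambda)}w\right\}.$$

The eigenvalues are $1-\beta+\beta\mu_j$, where $j$ ranges over the integer points of $(-\ell/2,\ell/2]^k$ and

$$\mu_j=\frac1k\sum_{i=1}^k\Big(1-\cos\frac{2\pi j_i}\ell\Big)\asymp\frac{\|j\|^2}{\ell^2}.$$

They lie between $\mu_j/2$ and $1-\beta+\mu_j$. Counting integer points gives $n(\lambda)\lesssim1+p\lambda^{k/2}$ for all $\lambda$, and $n(\lambda)\gtrsim p(\lambda\wedge1)^{k/2}$ for $\lambda\ge2(1-\beta)$. Also $n(1-\beta)=0$.

Let $\lambda_0=(w/p)^{1/(k+2)}\le1$, so that $p\lambda_0^{k/2}/w=\lambda_0^{-1}\sqrt{p/w}$. The choices $\lambda=1-\beta$ and $\lambda=\lambda_0$ give the upper bound. For the lower bound, use the first term when $\lambda\le\lambda_0\vee2(1-\beta)$ and the second term otherwise. $\blacksquare$

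**Proof of Theorem 3.3.** We use a random matching, a prior familiar from testing Ising models [DDK19]. The eigenvalues of $R$ lie in $[\alpha/M,M/\alpha]$.

Let $n=\lfloor p/2\rfloor$. Draw a uniform permutation $\varphi$ of $\{1,\dots,n\}$ and independent uniform signs $\sigma_i$. Put

$$\Theta=\sum_{i=1}^n\sigma_i\big(e_ie_{n+\varphi(i)}^\top+e_{n+\varphi(i)}e_i^\top\big),\qquad\Omega'=R+\theta\Theta,\qquad\theta^2=c_1D/p .$$

The whitened precision matrix is $I+A$, where $A=\theta R^{-1/2}\Theta R^{-1/2}$. It satisfies $\|A\|\lesssim\theta\to0$ and $\|A\|_F^2\asymp p\theta^2$. For a large enough constant $c_1$ and all large $p$, every such $\Omega'$ lies in the stated class once the rescaling is undone. The hypothesis on $D$ gives

$$wp\theta^4\to0,\qquad w\theta^2\to0. \tag{6.5}$$

Let $(\Theta',A')$ be an independent copy of $(\Theta,A)$. The chi-square divergence of the mixture from the null distribution satisfies

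$$1+\chi^2=\mathbb E\left[\frac{\det(I+A)\det(I+A')}{\det(I+A+A')}\right]^{w/2}.$$

Expand each log-determinant to third order. The logarithm of the ratio is

$$\operatorname{tr}(AA')-\operatorname{tr}(A^2A')-\operatorname{tr}(AA'^2)+O(p\theta^4).$$

Put $\psi(A,A')=w\langle A/2-A^2,A'\rangle$. By (6.5) and the Cauchy–Schwarz inequality,

$$1+\chi^2=(1+o(1))\,\mathbb Ee^{\{\psi(A,A')+\psi(A',A)\}/2}\le(1+o(1))\,\mathbb Ee^{\psi(A,A')}.$$

Condition on $A$. Then $\psi=\langle F,\Theta'\rangle$, where $F=w\theta R^{-1/2}(A/2-A^2)R^{-1/2}$ and $\|F\|\lesssim w\theta^2\to0$. Average over the signs and use $\cosh(2x)\le1+3x^2$ for $|x|\le1$. With $c_{ij}=3F_{i,n+j}^2$, this gives

$$\mathbb E\big(e^\psi\mid A\big)\le\mathbb E_{\varphi'}\prod_{i=1}^n\big(1+c_{i\varphi'(i)}\big)\le\sum_{l=0}^n\frac{(n-l)!}{n!}\,\frac{\big(\sum_{i,j}c_{ij}\big)^l}{l!}.$$

We have $n!/(n-l)!\ge(n/e)^l$ and $\sum_{i,j}c_{ij}\le3n\|F\|^2$. The last sum is therefore at most $\exp(3e\|F\|^2)$, which tends to one uniformly in $A$. Hence $\chi^2\to0$. $\blacksquare$

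**Proof of Theorem 3.4.** Since $\mathcal E(D)\subset\mathcal A_0(D)$, it suffices to prove attainment over $\mathcal A_0(D)$ and optimality over $\mathcal E(D)$.

*Attainment.* Let $K=K_a$ solve (3.3), and put $L=\sum_sa_s(Y_s-1)$. On $\mathcal A_0(D)$, (2.1) gives $\mathbb EL\ge\langle K,G\rangle\ge2D$. Thus $\sqrt{w/2}\,L/\gamma$ has mean $\mu\ge x$. Its standard deviation is $\varsigma=\|K^{1/2}SK^{1/2}\|_F/\gamma\le\kappa$. By (2.2),

$$\|K^{1/2}BK^{1/2}\|_F^2\le\|K\|\langle K,B^2\rangle\le\gamma\kappa\,\mathbb EL,\qquad\text{so}\qquad|\varsigma-1|\le\sqrt{\kappa\mu}\,(2/w)^{1/4}.$$

By fact (F1) of Appendix A, the standardized null quantile is $z_{\pi_0}+o(1)$, and the power is

$$\Phi\big((\mu-z_{\pi_0}+o(1))/\varsigma\big)+O(w^{-1/2})$$

uniformly over the class. If $\mu\le w^{1/4}$, then $\varsigma\to1$ uniformly. If $\mu>w^{1/4}$, then the power tends to one uniformly. So the power is at least $\Phi(x-z_{\pi_0})-o(1)$.

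*Optimality.* Fix $x'>x$, let $Q=x'\sqrt{2/w}\,Q_\circ$, and define $q,\tau,v$ as in Lemma B.1. Assumption 3.2 and $\gamma\ge\sqrt p$ give $wq\to0$, and $\tau\ge q\sqrt p$ for large $p$. They also give

$$(1-o(1))\sqrt p\le\operatorname{tr}Q_\circ\le p\|Q_\circ\|=o(p/\sqrt w).$$

Hence $w=o(p)$, and $\tau=(1-o(1))2Dx'/x\to\infty$.

Put $C_0=\Pi Q$, so that $\|C_0\|_F=x'\sqrt{2/w}$. By (6.4), $\|v\|=O(w^{-1/2})$. Take $P_0$ from Lemma B.1 and set $P=P_0-\Pi(P_0-I)$. Parts (c) and (d) of that lemma, together with (6.4), give

$$\|\Pi(P_0-I)-C_0\|_F=O_{\mathbb P}\big(\|v\|/\sqrt\tau\big)+o_{\mathbb P}(\|v\|)=o_{\mathbb P}(w^{-1/2}). \tag{6.6}$$

As in Claim 2, $P$ defines an edge change with $\|P-I\|=o_{\mathbb P}(1)$ and divergence $(1+o_{\mathbb P}(1))\tau/2$. This change lies in $\mathcal E(D)$ with probability tending to one.

Now let $\tilde P=(I-C_0)^{1/2}P_0(I-C_0)^{1/2}$. Then

$$\|\tilde P-(P_0-C_0)\|_F\lesssim\|P_0-I\|\,\|C_0\|_F=o_{\mathbb P}(w^{-1/2}).$$

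By (6.6), Lemma A.1 applies to $P$ and $\tilde P$. The mixture over $\tilde P$ is the image of the mixture over $P_0$ under the map $Z_r\mapsto(I-C_0)^{-1/2}Z_r$. By Lemma B.1(a), it is within $o(1)$ in total variation of $\mathcal N(0,(I-C_0)^{-1})^{\otimes w}$.

Against this simple alternative, the Neyman–Pearson test rejects for large values of $\sum_rZ_r^\top C_0Z_r$. By (F1), this statistic is asymptotically normal under both hypotheses, with variance tending to $4x'^2$. Its two means differ by $w\operatorname{tr}[C_0^2(I-C_0)^{-1}]\to2x'^2$. Its power therefore tends to $\Phi(x'-z_{\pi_0})$. Let $x'\downarrow x$. $\blacksquare$

**Proof of Proposition 3.1.** Here $S=(I-\theta\Theta)/(1-\theta^2)$. With $\Delta=\theta^2/(1-\theta^2)$, we have $J(\Omega')=p\Delta/2$. The hypothesis therefore says that $w\sqrt p\,\Delta^2\to0$.

Write $Y_s=(1+\Delta)Y_s^0$, where $wY_s^0\sim\chi_w^2$. Then

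$$f(Y_s)=f(Y_s^0)+f(1+\Delta)+\Delta(Y_s^0-1).$$

By [KMA18, Remark 2.2 and Lemma A.4], $g_2(w)\asymp1/w$, and the fourth moment of $wf(Y_s^0)$ is bounded uniformly in $w$. The second term contributes $O(w\sqrt p\,\Delta^2)$ to $T_t$. Different matched pairs are independent, so the third term contributes a centered variable with variance $O(w\Delta^2)$. Both are negligible.

Within a pair, (F4) bounds the absolute correlation of the two variables $f(Y_s^0)$ by $\theta\to0$. Lyapunov's theorem, applied to the $p/2$ pairs, gives $T_t\to\mathcal N(0,1)$ in distribution. $\blacksquare$

**Proof of Proposition 4.1.** Condition on $\hat\Omega$. The matrix with columns $\hat b_s$ has operator norm at most $M/\alpha$. By (F1), $\operatorname{var}\hat L\lesssim p/w$ under both hypotheses. Under the null hypothesis, $\mathbb E\hat L=0$.

Let $b_s=\Omega e_s/\Omega_{ss}$ and $b_s'=\Omega'e_s/\Omega'_{ss}$. Every vector $b$ whose $s$-th coordinate is one satisfies

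$$b^\top\Omega^{-1}b=\frac1{\Omega_{ss}}+(b-b_s)^\top\Omega^{-1}(b-b_s),$$

and likewise for $\Omega'$. For an edge change the first terms cancel, so

$$\mathbb E\hat L\ge\frac1M\sum_s\|\hat b_s-b'_s\|^2-\frac1\alpha\sum_s\|\hat b_s-b_s\|^2\ge\frac1{2M}\sum_s\|b_s-b'_s\|^2-\frac2\alpha\sum_s\|\hat b_s-b_s\|^2 .$$

Finally,

$$\sum_s\|b_s-b_s'\|^2\ge\frac{\|\Omega'-\Omega\|_F^2}{M^2}\ge\frac{2\alpha^2}{M^2}J(\Omega'),\qquad\sum_s\|\hat b_s-b_s\|^2\le\frac{4M^2}{\alpha^4}\|\hat\Omega-\Omega\|_F^2 .$$

Chebyshev's inequality gives both error bounds. $\blacksquare$

## Appendix A. Auxiliary results on Gaussian vectors

We use four standard facts.

**(F1)** If $Z\sim\mathcal N(0,S)$ and $A\neq0$ is symmetric, then $Z^\top AZ$ has mean $\langle A,S\rangle$, variance $2\operatorname{tr}(ASAS)$, and kurtosis at most $15$. By the Berry–Esseen theorem, the standardized sum of $w$ independent copies is within $Cw^{-1/2}$ of $\mathcal N(0,1)$ in Kolmogorov distance, where $C$ is universal.

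**(F2)** [LM00, Lemma 1] For independent standard normal $g_i$, weights $c_i\ge0$ and $x>0$,

$$\mathbb P\Big(\Big|\sum_ic_i(g_i^2-1)\Big|>2\|c\|\sqrt x+2x\max_ic_i\Big)\le2e^{-x}.$$

**(F3)** (Chevet's inequality [Ver18, Section 8.7].) If $\mathsf G$ has independent standard normal entries and $Q\succeq0$, then $\mathbb E\|Q^{1/2}\mathsf GQ^{1/2}\|\le C\sqrt{\|Q\|\operatorname{tr}Q}$, where $C$ is universal.

**(F4)** (Gebelein's inequality [Geb41].) Suppose two standard Gaussian vectors are jointly Gaussian with cross-covariance $rI$. Then any two square-integrable functions, one of each vector, have correlation at most $|r|$ in absolute value.

For a random positive definite $P$, let $\mathbb M_P$ denote the mixture $\mathbb E\,\mathcal N(0,P^{-1})^{\otimes w}$.

**Lemma A.1.** *Let $P$ and $\tilde P\succ0$ be random symmetric matrices with $\|\tilde P-I\|=o_{\mathbb P}(1)$ and $\|P-\tilde P\|_F=o_{\mathbb P}(w^{-1/2})$. Suppose $R^{1/2}PR^{1/2}\in\mathcal A$ with probability tending to one. Then, uniformly over tests,*

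$$\inf_{\Omega'\in\mathcal A}\mathbb P_{\Omega'}(\Xi=1)\le\mathbb M_{\tilde P}(\Xi=1)+o(1).$$

*Proof.* With probability tending to one, $P,\tilde P\succeq I/2$. The symmetrized divergence between the two Gaussian laws is then

$$\tfrac12\operatorname{tr}\big[(P-\tilde P)P^{-1}(P-\tilde P)\tilde P^{-1}\big]\le2\|P-\tilde P\|_F^2 .$$

By Pinsker's inequality, their $w$-fold products are within $\sqrt w\,\|P-\tilde P\|_F=o_{\mathbb P}(1)$ in total variation. Averaging over $(P,\tilde P)$ gives the claim. $\blacksquare$

## Appendix B. Construction of the least favourable prior

The first lemma builds an undetectable perturbation whose second-order effect on the diagonal is prescribed by $Q$. Its autoregressive form lets us bound the divergence one coordinate at a time. The entropy chain rule was used in a similar way for Wishart matrices in [BG18].

**Lemma B.1.** *Let $Q\succeq0$ be non-zero, and put $q=\|Q\|$, $\tau=\operatorname{tr}Q$ and $v_s=Q[s]$. Suppose that $p\to\infty$, $wq\to0$ and $\tau\ge q\sqrt p$. For large $p$, there is a random positive definite matrix $P_0=I+H_1+H_2$ with the following properties.*

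*(a) The total variation distance between $\mathbb M_{P_0}$ and $\mathcal N(0,I)^{\otimes w}$ is at most $wq$.*

*(b) $\|P_0-I\|=O_{\mathbb P}(\sqrt q)$ and $\|P_0-I\|_F^2=(1+o_{\mathbb P}(1))\tau$.*

*(c) $H_1$ is a centered symmetric Gaussian matrix. For all $s$ and all symmetric $A$,*

$$\operatorname{var}H_1[s]\le\frac{8v_s^2}\tau,\qquad\operatorname{var}\langle A,H_1\rangle\le\frac{8q^2}\tau\|A\|_F^2 .$$

*(d) For some deterministic $\eta\to0$, with probability tending to one, $|H_2[s]-v_s|\le\eta v_s$ for all $s$.*

*Proof.* Work in an orthonormal basis in which $Q=\operatorname{diag}(q_1,\dots,q_p)$, and assume $q\le1/2$. Put

$$V_{ij}=\frac{q_iq_j}\tau,\qquad d_i=\sum_{j<i}V_{ij}\le q_i,\qquad\Lambda=\operatorname{diag}(1-d_i).$$

Note that $\sum_{j<i}V_{ij}^2\le q^2/2$, where the sum runs over both indices. Let $F$ be strictly lower triangular, with independent entries $F_{ij}\sim\mathcal N(0,V_{ij})$ for $j<i$. Define

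$$P_0=(I-F)^\top\Lambda^{-1}(I-F),\qquad H_1=-\Lambda^{-1}F-F^\top\Lambda^{-1},\qquad H_2=\Lambda^{-1}-I+F^\top\Lambda^{-1}F .$$

(a) Let $z_i\in\mathbb R^w$ collect the $i$-th coordinates of the $w$ observations. Given $F$,

$$z_i=\sum_{j<i}F_{ij}z_j+\sqrt{1-d_i}\,\varepsilon_i ,$$

where the $\varepsilon_i$ are independent standard Gaussian vectors. Row $i$ of $F$ is independent of $z_1,\dots,z_{i-1}$. Under the mixture, the conditional law of $z_i$ given these vectors is therefore $\mathcal N(0,I_w+E_i)$, where

$$E_i=\sum_{j<i}V_{ij}(z_jz_j^\top-I_w)\succeq-\tfrac12I_w .$$

For $x\ge-1/2$ we have $\frac12\{(1+x)^{-1}-1+\log(1+x)\}\le x^2$. Apply this to the eigenvalues of $E_i$ and use the chain rule, with expectations $\mathbb E_0$ under the null distribution:

$$D_{KL}\big(\mathcal N(0,I)^{\otimes w}\,\big\|\,\mathbb M_{P_0}\big)\le\sum_i\mathbb E_0\|E_i\|_F^2=w(w+1)\sum_{j<i}V_{ij}^2\le w^2q^2 .$$

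Pinsker's inequality gives (a).

(b) The matrix $F$ can be realized as the conditional expectation of $Q^{1/2}\mathsf GQ^{1/2}/\sqrt\tau$ given its strictly lower triangle. Jensen's inequality and (F3) give $\mathbb E\|F\|\lesssim\sqrt q$, which proves the operator norm bound.

The variable $\|F\|_F^2$ has mean $\tau/2+O(q)$ and variance at most $q^2$. Since $q=o(\tau)$,

$$\|F+F^\top\|_F^2=2\|F\|_F^2=(1+o_{\mathbb P}(1))\tau .$$

The remainder satisfies

$$\|P_0-I+F+F^\top\|_F\le2\|Q\|_F+4q\|F\|_F+2\|F\|\,\|F\|_F=O_{\mathbb P}(\sqrt{q\tau})=o_{\mathbb P}(\sqrt\tau).$$

(c) We have $\langle A,H_1\rangle=-2\sum_{j<i}A_{ij}F_{ij}/(1-d_i)$, whose variance is at most $8\sum_{i,j}A_{ij}^2V_{ij}$. The choice $A=u_su_s^\top$ gives the first bound. The inequality $V_{ij}\le q^2/\tau$ gives the second.

(d) Let $u_{si}$ be the coordinates of $u_s$, and put $N_s=\sum_id_iu_{si}^2+\|Fu_s\|^2$. Then $N_s\le H_2[s]\le N_s/(1-q)$, and

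$$\mathbb EN_s=\sum_ju_{sj}^2\sum_{i\ne j}V_{ij}=\sum_ju_{sj}^2q_j\Big(1-\frac{q_j}\tau\Big)\in\big[(1-p^{-1/2})v_s,\ v_s\big].$$

The coordinates of $Fu_s$ are independent centered Gaussian variables with variances $c_i\le q_iv_s/\tau$. Hence $\max_ic_i\le p^{-1/2}v_s$ and $\|c\|\le p^{-1/4}v_s$. Apply (F2) with $x=2\log p$ and take a union bound over $s$. $\blacksquare$

The second lemma corrects the first-order fluctuations of the diagonal. It holds for arbitrary unit vectors $u_s$, which is why Theorem 3.2(a) needs no assumption on $\Omega$.

**Lemma B.2.** *Let $H_1$ satisfy Lemma B.1(c). Let $\zeta>0$ and $y=\zeta^2\tau/16$. There is a random matrix $C_1\succeq0$ such that*

$$H_1[s]\le\zeta v_s+C_1[s]\quad\text{for all }s,\qquad\mathbb E\|C_1\|_F^2\le\frac{32pq^2}\tau(2+y)e^{-y}.$$

*Proof.* Let $\mathcal T=\{s:H_1[s]>\zeta v_s\}$. The Gaussian tail bound gives $\mathbb E|\mathcal T|\le pe^{-y}$.

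Let $C_1$ be the Frobenius projection of $H_1$ onto the convex cone generated by $\{u_su_s^\top:s\in\mathcal T\}$. The optimality conditions for this projection give $H_1[s]\le C_1[s]$ for $s\in\mathcal T$. Since $C_1\succeq0$, the required inequality also holds for $s\notin\mathcal T$.

For a set $T$ of nodes, let $\Pi_T$ be the orthogonal projection onto the span of $\{u_su_s^\top:s\in T\}$. Since $\|C_1\|_F^2=\langle H_1,C_1\rangle=\langle\Pi_{\mathcal T}H_1,C_1\rangle$, we have $\|C_1\|_F\le\|\Pi_{\mathcal T}H_1\|_F$.

Put $\sigma^2=8q^2/\tau$. For a fixed set $T$, the variable $\|\Pi_TH_1\|_F^2$ is a weighted sum of at most $|T|$ independent $\chi_1^2$ variables, with weights at most $\sigma^2$. Thus $\mathbb E\exp\{\|\Pi_TH_1\|_F^2/(4\sigma^2)\}\le2^{|T|/2}$. Summing over all sets gives

$$\mathbb E\sum_T\Big(\frac{e^{-y}}{\sqrt2}\Big)^{|T|}\exp\Big(\frac{\|\Pi_TH_1\|_F^2}{4\sigma^2}\Big)\le(1+e^{-y})^p\le\exp(pe^{-y}).$$

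Keep only the term $T=\mathcal T$ and apply Jensen's inequality. This yields

$$\frac{\mathbb E\|\Pi_{\mathcal T}H_1\|_F^2}{4\sigma^2}\le pe^{-y}+\big(y+\tfrac12\log2\big)\mathbb E|\mathcal T|\le p(2+y)e^{-y}.\qquad\blacksquare$$
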